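# Optimal control of steady second grade fluids: arbitrary behavior of the optimal value in the Newtonian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study velocity tracking for steady plane second grade fluids with Dirichlet boundary conditions, as the viscoelastic parameter $\alpha$ tends to zero. In every smooth, bounded, simply connected domain we construct a problem whose only optimal control is zero for all small $\alpha>0$, although zero is not optimal for the Navier–Stokes problem. This contradicts a convergence theorem stated by Arada. More generally, on a small interval $[0,\alpha_0]$ and up to an additive constant, the value functions of problems with bounded closed convex control sets are exactly the bounded lower semicontinuous functions. The optimal values do converge for all but countably many dilations of any such set having zero in its interior.

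## 1 Introduction

Second grade fluids add to the Newtonian stress a correction, weighted by a modulus $\alpha\ge0$, which accounts for normal stress effects. In a bounded domain $\Omega\subset\mathbb R^2$ with boundary $\Gamma$, their steady flows solve

$$-\nu\Delta y+\operatorname{curl}(y-\alpha\Delta y)\,y^\perp+\nabla\pi=u,\quad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

Here $\nu>0$ is the viscosity, $u$ is the body force and $y^\perp=(-y_2,y_1)$. For $\alpha=0$ this is the Navier–Stokes system. Existence for forces of any size goes back to Cioranescu and Ouazar [4]; see also [7]. As $\alpha\to0$, subsequences of solutions converge to Navier–Stokes solutions [1]. In optimal control the converse also matters: is a given Navier–Stokes solution such a limit?

Following Arada [1], we consider

$$(P_\alpha)\quad\begin{cases}\text{minimize } J(u,y)=\frac12\|y-y_d\|_2^2+\frac\lambda2\|u\|_2^2\\ \text{over all }(u,y)\in U_{ad}\times H^3(\Omega)\text{ satisfying (1.1),}\end{cases}$$

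with $\lambda\geq0$, $y_d\in L^2(\Omega)$, and $U_{ad}\subset H(\operatorname{curl};\Omega)$ nonempty, closed and convex. In [1], solutions are shown to exist for bounded $U_{ad}$, and optimality conditions are derived for optimal controls satisfying

$$\bar\kappa\left(\|\bar u_\alpha\|_2+\alpha\|\operatorname{curl}\bar u_\alpha\|_2\right)<\nu^2,\qquad \bar\kappa=\bar\kappa(\Omega). \tag{1.2}$$

It is then asserted [1, Theorem 2.3 and (1.3)] that such optimal pairs converge, along a subsequence, to a solution of $(P_0)$, and that

$$\lim_{\alpha\to0^+}\min(P_\alpha)=\min(P_0). \tag{1.3}$$

The analogue for slip conditions, which we do not treat, is stated in [2].

We show that (1.3) can fail even when $\bar u_\alpha=0$, so no choice of $\bar\kappa$ restores it. We also determine what remains true in general: for bounded control sets and small $\alpha$, the variation of $\min(P_\alpha)$ is restricted only by boundedness and lower semicontinuity.

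The construction rests on a Navier–Stokes flow which disappears as soon as the force is reduced or $\alpha$ becomes positive. With respect to $\alpha$ it is an isola center, in the terminology of [8]. We must find a suitable turning point of the Navier–Stokes equations in the given domain, prescribe the effect of the elastic term there, and choose a target which penalizes all the other states.

Non-uniqueness of steady Navier–Stokes flows is known in special settings, such as certain three dimensional domains of revolution [13] and a square with slip conditions [3]. We prove the version that we need by using the feedback between waves and a mean flow, a mechanism familiar in geophysics [10]. The use of the Sard–Smale theorem follows Foias and Temam [6]. The production of a prescribed stress by oscillations is borrowed from convex integration [9, 5].

Section 2 contains the main results and Section 3 the preliminaries. The singular flow is built in Section 4. Section 5 continues it to a two-parameter family by means of the adjoint equation. Section 6 describes the states produced by convex combinations of the corresponding controls, and Section 7 completes the proofs.

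## 2 Statement of the main results

Throughout, $\Omega$ is bounded and simply connected, $\Gamma$ is of class $C^\infty$, and $\nu>0$ and $\lambda\geq0$ are arbitrary. We write $\mathcal V$ for the space of divergence-free fields in $C_c^\infty(\Omega)$. The first example uses a single scalar control.

**Theorem 2.1** *There exist $f\in C_c^\infty(\Omega)$, $v,y_d\in\mathcal V$ and $\alpha_0>0$ such that, for $U_{ad}=\{tf\mid 0\le t\le1\}$:*

*i) for $0<\alpha\le\alpha_0$, the only solution of $(P_\alpha)$ is $(0,0)$;*

*ii) the only solution of $(P_0)$ is $(f,v)$, and $J(f,v)<J(0,0)$;*

*iii) the states admissible for the problems $(P_\alpha)$, $0<\alpha\le\alpha_0$, stay outside a fixed $H^1$ neighborhood of $v$.*

The optimal value can in fact be prescribed.

**Theorem 2.2** *There exist $\alpha_0,\varepsilon_0,C_0>0$, a finite dimensional space $\mathcal U\subset C_c^\infty(\Omega)$ and, for each $m_*>0$, a target $y_d\in\mathcal V$ and a constant $c_0$ with the following property. For every lower semicontinuous function*
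$$m:[0,\alpha_0]\to[0,m_*]\cup\{+\infty\}$$
*there is a compact set $\mathcal F\subset\mathcal U$ such that, for $0\le\varepsilon\le\varepsilon_0$,*
$$U_{ad}=\operatorname{conv}\left(\mathcal F\cup\{u\mid\|u\|_{H(\operatorname{curl})}\le\varepsilon\}\right)$$
*and all $\alpha\in[0,\alpha_0]$:*

*i) if $m(\alpha)<\infty$, then $\min(P_\alpha)=c_0+m(\alpha)$;*

*ii) if $m(\alpha)=\infty$, then $\min(P_\alpha)>c_0+m_*$, and every optimal control satisfies $\|\bar u_\alpha\|_{H(\operatorname{curl})}\le C_0\varepsilon$.*

Thus the limit in (1.3) need not exist: take $m(0)=0$ and $m(\alpha)=1+\sin(1/\alpha)$. When (1.3) holds, the convergence can be arbitrarily slow, from above or from below. Taking $\varepsilon>0$ shows that all this occurs with zero in the interior of $U_{ad}$.

The last result gives the converse of Theorem 2.2 and two valid forms of (1.3).

**Theorem 2.3** *Let $U\subset H(\operatorname{curl};\Omega)$ be nonempty, bounded, closed and convex.*

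*i) For $U_{ad}=U$, the function $\alpha\mapsto\min(P_\alpha)$ is bounded and lower semicontinuous on $[0,\infty)$.*

*ii) If, moreover, some optimal control of $(P_0)$ has only one Navier–Stokes state, then (1.3) holds.*

*iii) If zero is interior to $U$, then (1.3) holds for $U_{ad}=RU$ whenever $R>0$ lies outside a countable set, which is independent of $y_d$ and $\lambda$.*

**Remark 2.4** Part ii) is what the argument in [1, Section 7.3, Step 2] proves. That argument takes a solution $(\hat u,\hat y)$ of $(P_0)$ and claims that the second grade states of $\hat u$ converge to $\hat y$. Their cluster points are only known to be Navier–Stokes states of $\hat u$, and (1.2) gives no information on $\hat u$. Our examples do not contradict the existence theorem or the optimality conditions of [1].

## 3 Notation and preliminary results

### 3.1 Functional setting

Let $V$ be the closure of $\mathcal V$ in $H_0^1(\Omega)$, with norm $|y|_1=\|\nabla y\|_2$. We denote by $(\cdot,\cdot)$ the $L^2$ product, by $Dy$ the symmetric gradient, and we set $\nabla^\perp\psi=(\nabla\psi)^\perp$. Fields in $L^2$ are also regarded as elements of $V'$. Define

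$$\langle Ay,\varphi\rangle=(\nabla y,\nabla\varphi),\qquad\langle B(y,z),\varphi\rangle=-\int y\cdot(D\varphi)z .$$

Let $E$ be the symmetric bilinear map on $V\cap H^3$ with $E(y,y)=-(\Delta\operatorname{curl}y)y^\perp$, and put

$$F(y)=\nu Ay+B(y,y),\qquad L_y=F'(y)=\nu A+2B(y,\cdot),\qquad G(\alpha,y)=F(y)+\alpha E(y,y).$$

The functional $G(\alpha,y)$ is represented by the field
$$\mathbf u(\alpha,y)=-\nu\Delta y+\operatorname{curl}(y-\alpha\Delta y)y^\perp,$$
and (1.1) reads $G(\alpha,y)=u$ in $V'$. For $X=(\beta,y)$ and $d=(a,z)$ we have

$$G(X+d)=G(X)+G'(X)d+B(z,z)+2aE(y,z)+(\beta+a)E(z,z), \tag{3.1}$$

where $G'(X)d=L_yz+2\beta E(y,z)+aE(y,y)$.

For $u\in H(\operatorname{curl};\Omega)$, solutions exist and satisfy $\nu|y|_1^2=(u,y)$. If $\alpha>0$, they also satisfy $\alpha\|y\|_{H^3}\le C(\|u\|_2+\alpha\|\operatorname{curl}u\|_2)$ [1, Proposition 4.2]. If $\alpha=0$, weak solutions belong to $H^3$ by elliptic regularity, so our $(P_0)$ is that of [1]. Regularity for the Stokes and biharmonic Dirichlet problems will be used freely.

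If $\mathcal C$ is compact and $I-\mathcal C$ is invertible, the Leray–Schauder *index* of $I-\mathcal C$ is $(-1)^n$, where $n$ is the total algebraic multiplicity of the eigenvalues of $\mathcal C$ in $(1,\infty)$. It is locally constant in $\mathcal C$. The index of $L_y$ means that of $(\nu A)^{-1}L_y$.

### 3.2 Auxiliary results

**Lemma 3.1** *Let $y=\nabla^\perp\psi$ and $z$ belong to $V\cap H^3$, and let $\varphi\in V\cap H^2$. Then*

$$\langle E(y,y),\varphi\rangle=\int\Delta\psi\left(2\nabla^2\psi:\nabla\varphi+\nabla\psi\cdot\Delta\varphi\right), \tag{3.2}$$

$$|\langle E(y,z),\varphi\rangle|\le C|y|_1|z|_1\|\varphi\|_{W^{2,4}}. \tag{3.3}$$

*For $\mathcal N=B$ or $\mathcal N=E$,*

$$\langle\mathcal N(z,z),z\rangle=0,\qquad2\langle\mathcal N(y,z),z\rangle=-\langle\mathcal N(z,z),y\rangle. \tag{3.4}$$

**Proof.** We have $E(y,y)=\Delta^2\psi\,\nabla\psi$ and $\nabla\psi\cdot\varphi\in H_0^2$. Two integrations by parts and the identity $\int\Delta\psi\,\varphi\cdot\nabla\Delta\psi=0$ give (3.2). Sobolev's inequalities and polarization give (3.3). The first identity in (3.4) follows from $z^\perp\cdot z=0$, and the second is its polarization. □

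**Lemma 3.2** *Let $\alpha_n\to0$, $t_n\to t$, and $f_n\rightharpoonup f$ in $L^2$. Suppose that $Z_n\in V\cap H^3$ and*
$$\nu AZ_n+t_n(B+\alpha_nE)(Z_n,Z_n)=f_n.$$
*Then a subsequence converges strongly in $V$ to a solution of $\nu AZ+tB(Z,Z)=f$.*

**Proof.** Since $\nu|Z_n|_1^2=(f_n,Z_n)$, a subsequence converges weakly in $V$ and strongly in $L^4$. By (3.3), the limit $Z$ solves the stated equation. Finally $\nu|Z_n|_1^2\to(f,Z)=\nu|Z|_1^2$. □

**Lemma 3.3** *Let $0\ne p\in V\cap C^1(\Omega)$. The form $h\mapsto\langle B(h,h),p\rangle$ takes both signs on every subspace of finite codimension of $\mathcal V$.*

**Proof.** The matrix $Dp$ is trace free and not identically zero. Hence $e\cdot(Dp)e<0$ on some open set, for some unit vector $e$. If $a\neq0$ is a test function on that set, the form is positive at $h=N^{-1}\nabla^\perp(a\sin(Ne^\perp\cdot x))$ for large $N$. Using disjoint supports, we obtain subspaces of any finite dimension on which it is positive definite. For the other sign, replace $p$ by $-p$. □

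## 4 State equation

### 4.1 A Navier–Stokes flow of negative index

**Proposition 4.1** *There exists $v\in V$ such that $L_v$ is invertible and has index $-1$.*

**Proof.** Assume that $0\in\Omega$ and use polar coordinates $(r,\theta)$. The skew-symmetric operator $\partial_\theta w=x^\perp\cdot\nabla w-w^\perp$ differentiates the polar components of $w$. Since $w^\perp$ is a gradient for $w\in V$, we have $2B(x^\perp,w)=\partial_\theta w$ in $V'$. We shall obtain $v$, in three steps, from

$$Mx^\perp+\sqrt M\,v_1,\qquad v_1=\nabla^\perp\Psi,\qquad\Psi=a_1(r)\cos2\theta+a_2(r)\sin2\theta,$$

with $M$ large. Functions of $r$ are regarded as functions of $\tau=\log r$, and a prime denotes $d/d\tau$.

*Step 1. An operator on circular flows.* Let $\mathcal R$ be the space of fields $W=\omega\,x^\perp$ on $\mathbb R^2$ with $e^\tau\omega\in H^1(\mathbb R)$. Its norm is given by
$$|W|_1^2=2\pi\|e^\tau\omega\|_{H^1(\mathbb R)}^2=2\pi\|e^\tau\omega'\|_{L^2(\mathbb R)}^2.$$
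If $e^{-\tau}a_j\in H^1(\mathbb R)$, define $b_j\in H^1(\mathbb R)$ and $TW=\hat\omega\,x^\perp\in\mathcal R$ by

$$b_j''-4b_j=(\omega''+2\omega')a_j-\omega(a_j''-4a_j), \tag{4.1}$$

$$\nu e^{2\tau}\hat\omega'=\mathcal W:=a_1b_2'-a_2b_1'+b_1a_2'-b_2a_1'. \tag{4.2}$$

The right side of (4.1) equals $(\omega'a_j-\omega a_j')'+(2\omega'+4\omega)a_j$. Hence $\|b_j\|_{H^1}\le C|W|_1\|e^{-\tau}a_j\|_{H^1}$. It follows that $T\in\mathcal L(\mathcal R)$ is a bounded bilinear function of $(e^{-\tau}a_1,e^{-\tau}a_2)\in H^1\times H^1$.

Take first $a_1=\frac14e^{-2|\tau|}$ and $a_2=\frac14e^{-2|\tau-1|}$, so that $a_1''-4a_1=-\delta_0$ and $a_2''-4a_2=-\delta_1$. If $\omega'\in C_c^\infty(\mathbb R)$, then (4.1) gives
$$\mathcal W'=(b_2-\omega a_2)\delta_0-(b_1-\omega a_1)\delta_1 .$$
As $\mathcal W$ is integrable, $\mathcal W=\Theta(\omega)\mathbf 1_{(0,1)}$, where
$$\Theta(\omega)=(b_2-\omega a_2)(0)=-\int(\omega''+2\omega')a_1a_2\,d\tau-\tfrac14e^{-2}\left(\omega(0)+\omega(1)\right).$$
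By density, the range of $T$ lies in the line spanned by $\omega_0x^\perp$, where $\omega_0'=e^{-2\tau}\mathbf 1_{(0,1)}$ and $\omega_0(1)=0$. We have $\omega_0''+2\omega_0'=\delta_0-e^{-2}\delta_1$ and $\omega_0(0)=-\frac12(1-e^{-2})$. Mollifying $\omega_0$, we find
$$\Theta(\omega_0)=\tfrac1{16}e^{-2}(1-e^{-2})\neq0.$$

Multiplying $a_2$ by a constant, we obtain an operator $T_0$ of rank one with eigenvalue $2$. By approximation we now fix $a_1,a_2\in C_c^\infty(\mathbb R)$ whose operator $T$ satisfies

$$\|(I-T_0)^{-1}(T-T_0)\|<1. \tag{4.3}$$

*Step 2. Fast rotation in the plane.* Let $\mathcal D$ be a disc centered at $0$ containing the supports of $v_1$ and $\omega_0x^\perp$. Let $\mathcal S$ be the space of symmetric $L^2$ tensor fields vanishing outside $\mathcal D$. Decompose $S\in\mathcal S$ into modes $S_n$ whose polar components are proportional to $e^{in\theta}$.

Define $\mathcal GS=W+\tilde w\in H^1(\mathbb R^2)$ as follows. The field $W=\omega x^\perp$ vanishes outside $\mathcal D$, and $\nu\omega'$ is the angular mean of $S_{r\theta}$. With $\mathbb P$ the Leray projector,
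$$\tilde w=-\mathbb P\operatorname{div}Y,\qquad Y=\sum_{n\ne0}(inM-\nu\Delta)^{-1}S_n .$$
Arguing mode by mode, we see that $w=\mathcal GS$ satisfies $\nu|w|_1^2=(S,\nabla w)$ and

$$\nu(\nabla w,\nabla\varphi)-M(w,\partial_\theta\varphi)=(S,\nabla\varphi) \tag{4.4}$$

for all divergence-free $\varphi\in H^1(\mathbb R^2)$ with compact support.

Put $\Sigma w=\sqrt M(v_1\otimes w+w\otimes v_1)$ and consider the compact operators on $\mathcal S$
$$\mathcal C_sS=s\,\Sigma\mathcal GS+2\nu(1-s^2)D(T_0W),\qquad0\le s\le1 .$$
Since $\mathcal G(2\nu D\Phi)=\Phi$ for $\Phi=\omega_0x^\perp$, the operator $\mathcal C_0$ has rank one and eigenvalue $2$. We claim that, for large $M$, all the operators $I-\mathcal C_s$ are injective.

Otherwise there are $M\to\infty$, $s\to s_*$ and $S=\mathcal C_sS$ such that $w=\mathcal GS$ has norm one in $H^1(\mathbb R^2)$. The nonzero modes of $S$ are those of $s\Sigma w$, whose divergence is $O(\sqrt M)$ in $L^2$. Hence $\|\tilde w\|_2\le CM^{-1/2}$. Moreover,
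$$(\Sigma w,\nabla w)=-\sqrt M\int w\cdot(Dv_1)w,\qquad\int W\cdot(Dv_1)W=0,$$
so that $\nu|w|_1^2\le C\|w\|_2+C|T_0W|_1$. Along a subsequence, $W\rightharpoonup W_*$ in $H^1$ and $\sqrt M\tilde w\rightharpoonup w_*$ in $L^2$. The last inequality forces $W_*\neq0$, because $W$ is supported in $\overline{\mathcal D}$ and $T_0$ is compact.

Divide (4.4) by $\sqrt M$ and let $M\to\infty$. We find that
$$\partial_\theta w_*+s_*(W_*\cdot\nabla v_1+v_1\cdot\nabla W_*)$$
is a gradient. Writing $W_*=\omega x^\perp$ and taking the curl gives
$$\partial_\theta\left[\operatorname{curl}w_*+s_*\left(\omega\Delta\Psi-r^{-2}(\omega''+2\omega')\Psi\right)\right]=0 .$$
The field $w_*\in L^2$ is divergence free and has no zero mode. Therefore $w_*=s_*\nabla^\perp(b_1\cos2\theta+b_2\sin2\theta)$, with $b_j$ given by (4.1). The angular mean of $(v_1\otimes w_*+w_*\otimes v_1)_{r\theta}$ is then $s_*r^{-2}\mathcal W$. Passing to the limit in the definition of $W$, we obtain
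$$W_*=s_*^2TW_*+(1-s_*^2)T_0W_*,$$
which contradicts (4.3). We may thus fix $M$ such that $I-\Sigma\mathcal G$ is invertible with index $-1$.

*Step 3. Return to $\Omega$.* For large $R$, let $\mathcal G_RS\in V(R\Omega)$ solve (4.4) for all $\varphi\in V(R\Omega)$. It exists by the Lax–Milgram lemma. We show that $\Sigma\mathcal G_R\to\Sigma\mathcal G$ in norm.

Let $\|S\|_2\le1$. The symbols $(inM+\nu\,\xi\cdot\xi)^{-1}$, $n\ne0$, are bounded by $C(1+|\xi|^2)^{-1}$ in a fixed complex strip around $\mathbb R^2$. Hence $\|e^{c|x|}\nabla^jY\|_2\le C$ for $j\le2$ and some $c>0$. The stream function $\chi=-\Delta^{-1}\operatorname{curl}\operatorname{div}Y$ of $\tilde w$ is a singular integral of $Y$, with kernel homogeneous of degree $-2$. For fixed $\eta>0$, cutting $Y$ off at distance $\eta R/2$ therefore gives
$$\|\nabla^j\chi\|_{L^2(|x|>\eta R)}\le CR^{-1-j},\qquad j=0,1,2.$$

Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ near $0$, and set $h=\nabla^\perp((1-\zeta(x/R))\chi)$. Then $\|h\|_2\le CR^{-2}$ and $|h|_1\le CR^{-3}$. The field $z=\mathcal G_RS-\mathcal GS+h$ belongs to $V(R\Omega)$, and
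$$\nu|z|_1^2=\nu(\nabla h,\nabla z)-M(h,\partial_\theta z)\le CR^{-1}|z|_1 .$$
Thus $\|z\|_4\le CR^{1/2}|z|_1\le CR^{-1/2}$. Since $h=0$ on $\mathcal D$, the convergence follows.

The operators $\Sigma\mathcal G_R$ and $\mathcal G_R\Sigma$ have the same nonzero eigenvalues, with multiplicities. For a fixed large $R$, the operator
$$L_{Mx^\perp+\sqrt Mv_1}=(\nu A+M\partial_\theta)(I-\mathcal G_R\Sigma)$$
on $V(R\Omega)$ is therefore invertible with index $-1$, as its first factor is joined to $\nu A$ by coercive operators.

Hopf's cutoff [12, Chapter II, Lemmas 1.8–1.10] provides, for each $\epsilon>0$, a field $U_\epsilon\in V(R\Omega)$ with $\|\,|x^\perp-U_\epsilon|\,w\|_2\le\epsilon|w|_1$ for all $w\in H_0^1(R\Omega)$. Replacing $x^\perp$ by $U_\epsilon$ changes the operator by $O(\epsilon)$ in norm. The scaling $v\mapsto Rv(R\,\cdot)$ concludes the proof. □

### 4.2 Folds

**Definition 4.2** A field $v\in V$ is a *fold* if $\ker L_v=\mathbb Rw$ and $\ker L_v^*=\mathbb Rp$, where
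$$q(w,w)>0,\qquad\langle F(v),p\rangle>0,\qquad q(y,z):=\langle B(y,z),p\rangle .$$
We normalize $\|w\|_2=\|p\|_2=1$. Note that $\langle F(v),p\rangle=-q(v,v)$, since $\langle L_vv,p\rangle=0$.

**Proposition 4.3** *A fold exists.*

**Proof.** *Step 1. A turning point.* By the Sard–Smale theorem [11], the regular values of a smooth Fredholm map on a separable Banach manifold form a residual set. Let $v_*$ be given by Proposition 4.1. Choose $f\in V'$ near $F(v_*)$, regular both for $F$ and for the map $(t,y)\mapsto F(y)/t$ on $(0,\infty)\times V$.

The energy estimate shows that the indices of the solutions of $F(y)=f$ add up to $1$. One of them equals $-1$, so there are at least three solutions. They are the boundary points of the analytic curve
$$\{(t,y)\in(0,1]\times V\mid F(y)=tf\}.$$
This curve is compact over each interval $[t_1,1]$, and it is a single arc for small $t$. Only one of its components is noncompact, so another one is a compact arc with both ends at $t=1$. On that arc $t$ is analytic and nonconstant, so it has a strict local minimum at an interior point $(t_0,v_0)$.

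At this point $L_{v_0}$ is singular and $V'=\mathbb Rf\oplus\operatorname{Ran}L_{v_0}$. Let $w_0$ span $\ker L_{v_0}$. As analytic coordinates near $v_0$ we take $\tau=(y-v_0,w_0)$ and the component $h$ of $F(y)$ in $\operatorname{Ran}L_{v_0}$. Then

$$F(y(\tau,h))=g(\tau,h)f+h, \tag{4.5}$$

and $g(\cdot,0)$ has a strict local minimum $t_0>0$ at $0$. We work in an open neighborhood of $(0,0)$ on which $g-g_hh>0$.

*Step 2. Nondegeneracy.* Consider the points $(\tau,h)$ such that $\tau$ is a strict local minimizer of $g(\cdot,h)$. Choose one, $(\tau_1,h_1)$, at which the order $k$ of the first nonzero $\tau$-derivative is least.

For $h$ near $h_1$, the function $g(\cdot,h)$ has a local minimizer $\tau(h)$ near $\tau_1$. Its order is at most $k$, hence equal to $k$. So $\tau(h)$ is the simple zero of $\partial_\tau^{k-1}g(\cdot,h)$, and it is analytic in $h$. By Taylor's formula, $g=g(\tau(h),h)+\sigma^k$, where $(\sigma,h)$ are analytic coordinates near $v=y(\tau_1,h_1)$. These coordinates extend to a complex neighborhood, in which $L_y$ is invertible whenever $\sigma\ne0$.

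Let $y_1,y_2$ have coordinates $(\epsilon,h_1)$ and $(e^{2\pi i/k}\epsilon,h_1)$. Since $F$ is quadratic,
$$L_{(y_1+y_2)/2}(y_1-y_2)=F(y_1)-F(y_2)=0 .$$
The $\sigma$-coordinate of the midpoint must therefore vanish. It equals $\frac12(1+e^{2\pi i/k})\epsilon+O(\epsilon^2)$, so $k=2$.

By (4.5), $\ker L_v$ is spanned by $w=y_\tau$, and $\ker L_v^*$ by a field $p$ with $\langle f,p\rangle=1$. Differentiating (4.5) gives $2q(w,w)=g_{\tau\tau}>0$ and $\langle F(v),p\rangle=g-g_hh_1>0$. □

We shall need to perturb a fold $v$. The map

$$(\varphi,\mu)\mapsto\left(L_y^*\varphi-\mu w,\ (\varphi,p)\right) \tag{4.6}$$

is an isomorphism from $V\times\mathbb R$ onto $V'\times\mathbb R$ for $y=v$, hence for $y$ close to $v$ in $L^4$. Let $(p_y,\mu(y))$ be the preimage of $(0,1)$. It is smooth in $y$, and $\mu'(v)h=2q(h,w)$. If $\mu(y)=0$, the transposed system provides a generator $w_y$ of $\ker L_y$ close to $w$ in $V$, and $y$ is again a fold. Since $\nu Ap_y=2(Dp_y)y+\mu(y)w$, we have $p_y\to p$ in $W^{2,4}$ when $y\to v$ in $L^\infty$.

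Fix $h_0\in\mathcal V$ with $q(h_0,w)\ne0$. The implicit function theorem gives a function $\tau$, continuous for the $L^4$ norm and vanishing at $v$, such that

$$y+\tau(y)h_0\ \text{ is a fold for all $y\in V$ close to $v$ in } L^4. \tag{4.7}$$

In particular, $\mathcal V$ contains a fold.

### 4.3 Effect of the elastic term

**Definition 4.4** A fold $v\in\mathcal V$ is *definite* if $\langle E(v,v),p\rangle=0$ and if the two forms
$$Q(a,z)=q(z,z)+2a\langle E(v,z),p\rangle,\qquad Q_0(a,z)=q(z,z)+a\langle E(v,z),p\rangle$$
are positive definite on the plane
$$\mathcal K=\{(a,z)\in\mathbb R\times V\mid L_vz+aE(v,v)=0\}.$$

The field $p$ and the elements of $\mathcal K$ are smooth. By (3.3), both forms extend to $\mathbb R\times V$, where they are sequentially weakly continuous.

**Proposition 4.5** *A definite fold exists.*

**Proof.** *Step 1. Prescribing the elastic stress.* Let $v\in\mathcal V$ be a fold. By Lemma 3.3, there is $Z\in\mathcal V$ with $q(Z,w)=0$ and $q(Z,Z)>0$. Choose a symmetric tensor $S^1\in C_c^\infty(\Omega)$ with $(S^1,\nabla p)=1$. For $|s|\le1$ set
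$$S=v\otimes Z+Z\otimes v-2\nu DZ+sS^1,\qquad\langle e_s,\varphi\rangle=(S,\nabla\varphi).$$
Then $e_0=-L_vZ$ and $\langle e_s,p\rangle=s$.

Let $k_1,\dots,k_4$ be the vectors $(1,0)$, $(0,1)$, $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on the supports of $Z$ and $S^1$. For a large constant $C_1$, put
$$a_j=\zeta\sqrt{C_1+c_j},\qquad(c_1,\dots,c_4)=(S_{11},S_{22},S_{12},-S_{12}),$$
so that $\sum a_j^2\,k_j\otimes k_j=S+2C_1\zeta^2I$. With $\delta=N^{3/4}$, define
$$v_{N,s}=v+\delta N^{-2}\nabla^\perp\sum_ja_j\cos(Nk_j\cdot x)+\tau_{N,s}h_0,$$
where $\tau_{N,s}$ is given by (4.7). For large $N$ these are folds in $\mathcal V$, continuous in $s$. Uniformly in $s$,
$$\|v_{N,s}-v\|_\infty\to0,\qquad\|\nabla v_{N,s}\|_\infty\le C\delta,\qquad\|\nabla^2v_{N,s}\|_\infty\le C\delta N .$$

Let $\psi$ be the stream function of $v_{N,s}$. The tensor $2\delta^{-2}\Delta\psi\,\nabla^2\psi$ is bounded and converges weakly to $\sum a_j^2k_j\otimes k_j$. The compactly supported vector $\delta^{-2}\Delta\psi\,\nabla\psi$ is $O(1/\delta)$, and its gradient is $O(N/\delta)$. By (3.2) and Rellich's theorem, $e_{N,s}=\delta^{-2}E(v_{N,s},v_{N,s})$ satisfies, uniformly in $s$,

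$$e_{N,s}\to e_s\ \text{ in }(V\cap H^2)',\qquad\|e_{N,s}\|_{V'}\le CN^{1/4}. \tag{4.8}$$

Hence $\langle e_{N,s},p_{v_{N,s}}\rangle\to s$ uniformly, and this quantity vanishes at some $s_N\to0$. We denote the corresponding objects by $v_N,w_N,p_N,e_N$.

*Step 2. Positivity.* We can now solve $L_{v_N}Z_N=-e_N$ with $(Z_N-Z,w)=0$. Let $(\varphi,\mu)$ be the preimage of $(Z_N-Z,0)$ under (4.6), with $y=v_N$. Then $\|\varphi\|_{H^2}\le C\|Z_N-Z\|_2$, and (4.8) gives
$$\|Z_N-Z\|_2^2=-\langle e_N+L_{v_N}Z,\varphi\rangle=o(1)\|Z_N-Z\|_2 .$$
So $Z_N\to Z$ in $L^2$. Testing its equation with $Z_N$ gives $|Z_N|_1\le CN^{1/4}$.

The plane $\mathcal K$ of $v_N$ has the basis $(0,w_N)$, $(\delta^{-2},Z_N)$. For $z=w_N$ or $z=Z_N$, (3.3) yields
$$\delta^{-2}|\langle E(v_N,z),p_N\rangle|\le C\delta^{-1}N^{1/4}\to0.$$
Since $Dp_N\to Dp$ uniformly, the matrices of $Q$ and $Q_0$ in this basis both tend to $\operatorname{diag}(q(w,w),q(Z,Z))$. Thus $v_N$ is definite for large $N$. □

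## 5 Adjoint equation

Let $v$ be a definite fold and $X_0=(0,v)$. We write $Q(\cdot,\cdot)$ for the polar form of $Q$ when its arguments are pairs. For nonzero viscoelastic parameter the adjoint equation has higher order, so its solvability does not follow from (4.6).

**Proposition 5.1** *Let $\mathcal E\subset\mathcal V$ be finite dimensional. For $X=(\beta,y)\in\mathbb R\times(v+\mathcal E)$ near $X_0$, there exist $p(X)\in V\cap H^5$ and real numbers $\gamma(X),\mu(X)$, of class $C^1$ in $X$ and equal to $p,0,0$ at $X_0$, such that*

$$\langle G'(X)(a,z),p(X)\rangle=a\gamma(X)+(z,w)\mu(X)\qquad\text{for all }(a,z)\in\mathbb R\times(V\cap H^3). \tag{5.1}$$

*Moreover, $(\gamma,\mu)'(X_0)d=0$ if and only if $d$ is $Q$-orthogonal to $\mathcal K$.*

**Proof.** We take $\gamma(X)=\langle E(y,y),p(X)\rangle$ and look for $p(X)=\nabla^\perp\phi$, $\phi\in H_0^2$, with $(p(X),p)=1$. After integration by parts, (5.1) becomes
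$$\Delta^2(\nu\phi-\beta y\cdot\nabla\phi)+\Delta(y\cdot\nabla\phi)+\nabla^\perp\phi\cdot\nabla\operatorname{curl}(y-\beta\Delta y)+\mu\operatorname{curl}w=0 .$$
Write this equation and the normalization as $\mathcal M_X(\phi,\mu)=(0,1)$. By (4.6) and elliptic regularity, $\mathcal M_{X_0}$ is an isomorphism from $(H^k\cap H_0^2)\times\mathbb R$ onto $H^{k-4}\times\mathbb R$ for $4\le k\le8$.

Let $\Phi_t$ be the flow of $\beta y/\nu$. For small $\beta$, the operator
$$\mathcal T\chi=\int_0^\infty e^{-t}\chi\circ\Phi_t\,dt=\left(1-\tfrac\beta\nu\,y\cdot\nabla\right)^{-1}\chi$$
is uniformly bounded on these spaces $H^k$. It leaves $\chi$ unchanged near $\Gamma$, and $\|\mathcal T\chi-\chi\|_{H^{k-1}}\le C|\beta|\|\chi\|_{H^k}$. The substitution $\phi=\mathcal T\chi$ turns the first term of the equation into $\nu\Delta^2\chi$, and the other terms have order at most three. The resulting operator differs from $\mathcal M_{X_0}$ by $O(|X-X_0|)$ in norm. So $\mathcal M_X^{-1}$ exists and is uniformly bounded from $H^{k-4}\times\mathbb R$ to $H^k\times\mathbb R$.

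The operator $\mathcal M_X$ is polynomial in $X$ and has order five. The solution $\mathbf s(X)=\mathcal M_X^{-1}(0,1)$ is bounded in $H^8\times\mathbb R$, and
$$\mathbf s(X')-\mathbf s(X)=-\mathcal M_X^{-1}(\mathcal M_{X'}-\mathcal M_X)\mathbf s(X').$$
This identity shows first that $\mathbf s$ is Lipschitz in $H^7\times\mathbb R$. It then gives a first order expansion with a uniform quadratic remainder in $H^6\times\mathbb R$, so $\mathbf s$ is $C^1$ in that space.

Finally, differentiating (5.1) at $X_0$ gives
$$2Q(d,k)=a\,\gamma'(X_0)d+(z,w)\,\mu'(X_0)d\qquad\text{for }k=(a,z)\in\mathcal K.$$
The last assertion follows, since $k\mapsto(a,(z,w))$ maps $\mathcal K$ onto $\mathbb R^2$. □

The map $h\mapsto Q((0,h),\cdot)$ sends $\mathcal V$ onto the dual of $\mathcal K$. Indeed, if $k=(a,z)\in\mathcal K$ annihilates its range, then $Q_0(k)=Q((0,z),k)=0$ by density, and so $k=0$. We may therefore fix $g_1,g_2\in\mathcal V$ such that

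$$(\gamma,\mu)'(X_0)\ \text{ is invertible on }\{0\}\times\operatorname{span}(g_1,g_2). \tag{5.2}$$

**Proposition 5.2** *There are a finite dimensional space $\mathcal E\subset\mathcal V$ and a $C^1$ map*
$$\xi=(\beta,s)\mapsto(v_\xi,p_\xi)\in(v+\mathcal E)\times(V\cap H^5),$$
*defined near $0\in\mathbb R^2$ and equal to $(v,p)$ at $0$, with $h_2:=\partial_sv_\xi|_{\xi=0}\ne0$ and the following property. If $X_\xi=(\beta,v_\xi)$ and $u_\xi=\mathbf u(X_\xi)$, then for some $c>0$*

$$G'(X_\xi)^*p_\xi=0,\qquad(u_{\xi'}-u_\xi,p_\xi)\le-c|\xi'-\xi|^2 . \tag{5.3}$$

**Proof.** Orthogonality refers to $Q$. By Lemma 3.3, there is $d_2=(0,h_2)$ orthogonal to $\mathcal K$, with $h_2\in\mathcal V$ and $Q(d_2)<0$. By the surjectivity just proved, some $d_1=(1,h_1)$ with $h_1\in\mathcal V$ is orthogonal to $\mathcal K$. Subtracting a multiple of $d_2$, we make it orthogonal to $d_2$ as well.

Lemma 3.3 also gives $d_3=(0,h_3)$ orthogonal to $\mathcal K$ and $d_2$, with $Q(d_3)<0$. After adding a large multiple of $d_3$ to $d_1$, the form $Q$ is negative definite on $\operatorname{span}(d_1,d_2)$.

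Take $\mathcal E=\operatorname{span}(g_1,g_2,h_1,h_2)$. By (5.2), we can solve $\gamma=\mu=0$ in the form
$$X_\xi=X_0+\beta d_1+sd_2+\left(0,\tau_1(\xi)g_1+\tau_2(\xi)g_2\right),$$
with $\tau_j\in C^1$, $\tau_j(0)=0$ and $\tau_j'(0)=0$. Set $p_\xi=p(X_\xi)$. The first relation in (5.3) is then (5.1). By (3.1) and (3.3),
$$(u_{\xi'}-u_\xi,p_\xi)=Q\big((\beta'-\beta)d_1+(s'-s)d_2\big)+o(|\xi'-\xi|^2)$$
as $\xi,\xi'\to0$, which gives the second. □

## 6 Analysis of the control-to-state relation

Set $f=u_0=\mathbf u(0,v)$. We study the solutions $y\in V\cap H^3$ of

$$G(\alpha,y)=t\int u_\xi\,d\rho(\xi)+(1-t)b, \tag{6.1}$$

where $0\le t\le1$, $b\in L^2$ and $\rho$ is a probability measure. The solutions already constructed are those for which

$$t=1,\qquad\rho=\delta_\xi,\qquad(\alpha,y)=X_\xi\quad\text{for some }\xi. \tag{6.2}$$

### 6.1 States near the fold

**Proposition 6.1** *There is $r>0$ such that (6.1) implies (6.2) whenever $0\le\alpha\le r$, $\|b\|_2\le r$, $|y-v|_1\le r$ and $\operatorname{supp}\rho\subset\{|\xi|\le r\}$.*

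**Proof.** Suppose that there are counterexamples with $r\to0$. Let $\bar\xi$ be the mean of $\rho$ and $\sigma^2$ its variance. Put
$$d=(a,z)=(\alpha,y)-X_{\bar\xi},\qquad\|d\|=|a|+|z|_1,$$
$$h=t\int(u_\xi-u_{\bar\xi})\,d\rho+(1-t)(b-u_{\bar\xi}).$$
Then $\|d\|\to0$ and $G(X_{\bar\xi}+d)-G(X_{\bar\xi})=h$. Test this equation with $p_{\bar\xi}$. By (3.1), (3.3), (5.3) and the inequality $(f,p)>0$, there is $c>0$ such that

$$Q(d)+o(\|d\|^2)=(h,p_{\bar\xi})\le-c\,(\sigma^2+1-t). \tag{6.3}$$

If $d=0$, this gives (6.2). Hence $d\ne0$, and $\sigma^2+1-t\le C\|d\|^2$. Since $\xi\mapsto u_\xi$ is $C^1$ and $\bar\xi$ is the mean of $\rho$,
$$\|h\|_2\le o(\sigma)+C(1-t)=o(\|d\|).$$

A subsequence of $d/\|d\|$ converges weakly in $\mathbb R\times V$ to some $k$. Testing (3.1) with elements of $\mathcal V$ and using (3.3) shows that $k\in\mathcal K$. By (6.3), $Q(k)\le0$, so $k=0$. Thus $|a|+\|z\|_2=o(\|d\|)$.

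Now test the equation with $z$. By (3.4) and (3.3),
$$\nu|z|_1^2=\langle(B+\alpha E)(z,z),v_{\bar\xi}\rangle-a\langle E(v_{\bar\xi},v_{\bar\xi}),z\rangle+(h,z)=o(\|d\|^2).$$
Hence $\|d\|=o(\|d\|)$, a contradiction. □

### 6.2 Separation of the remaining states

For $v\in\mathcal V$, consider the compact set
$$\mathcal Z(v)=\{(t,Z)\in[0,1]\times V\mid\nu AZ+tB(Z,Z)=F(v)\}.$$
It contains $(1,v)$. For $t>0$, a pair $(t,Z)$ belongs to it exactly when $tZ$ is a Navier–Stokes state of the force $tF(v)$.

**Lemma 6.2** *The definite fold $v$ can be chosen so that every finite positive measure $\rho$ on $\mathcal Z(v)$ satisfying $v=\int Z\,d\rho$ has mass one.*

**Proof.** Let $\mathcal B$ be the set of $v\in\mathcal V$ admitting such a representation with mass $\kappa\ne1$. For $v\in\mathcal B$, applying $\nu A$ gives
$$(1-\kappa)F(v)=B(v,v)-\int tB(Z,Z)\,d\rho .$$
The numbers $M_k=\sup_{\mathcal Z(v)}\|Z\|_{H^k}$ are finite. Inserting this expression for $F(v)$ in the definition of $\mathcal Z(v)$, we obtain from Stokes regularity
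$$M_{k+1}\le C_k\left(1+\tfrac{1+\kappa}{|1-\kappa|}\right)M_k^2,\qquad k\geq2 .$$
So $\mathcal B$ is contained in a countable union of bounded subsets of $C^\infty(\overline\Omega)$.

Now let $v$ be any definite fold. The set $\mathcal B-v+\operatorname{span}(g_1,g_2)$ is contained in such a union too. In the Fréchet space of elements of $\mathcal V$ supported in a fixed closed disc, bounded sets are nowhere dense. By Baire's theorem, there are arbitrarily small $h$ in this space lying outside $\mathcal B-v+\operatorname{span}(g_1,g_2)$.

For $\beta=0$, the functions $\gamma$ and $\mu$ are obtained from (4.6), so they are smooth near $v$ in $V\cap H^3$. By (5.2), they vanish at $v+h+\tau_1g_1+\tau_2g_2$ for some small $\tau_1,\tau_2$. This field is a definite fold by continuity, and it is not in $\mathcal B$. □

From now on $v$ is such a fold, and Propositions 5.2 and 6.1 are applied to it.

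**Proposition 6.3** *There exist $r>0$ and $\ell\in\mathcal V$, with $(v,\ell)=1$ and $(h_2,\ell)\ne0$, such that the following holds. If $0\le\alpha\le r$, $t>0$, $\|b\|_2\le rt$ and $\operatorname{supp}\rho\subset\{|\xi|\le r\}$, then every solution of (6.1) satisfies either (6.2) or $(y,\ell)<0$.*

**Proof.** *Step 1. Choice of $\ell$.* Proposition 6.1, with $\alpha=0$, $b=0$ and $\rho=\delta_0$, shows that $(1,v)$ is isolated in $\mathcal Z(v)$. So $\mathcal Z'=\mathcal Z(v)\setminus\{(1,v)\}$ is compact. It contains no pair $(t,v)$, because $q(v,v)<0$ implies $B(v,v)\ne0$.

Let $\mathcal H$ be the compact convex set of the means $\int Z\,d\rho'$, where $\rho'$ is a probability measure on $\mathcal Z'$. On $\mathcal Z(v)$ we have $(f,Z)=\nu|Z|_1^2>0$, so $0\notin\mathcal H$. If $v=\int Z\,d\rho'$, the same identity gives
$$\nu\int|Z-v|_1^2\,d\rho'=(f,v)-\nu|v|_1^2=0,$$
which is impossible. By Lemma 6.2, no other positive multiple of $v$ lies in $\mathcal H$.

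The Hahn–Banach theorem, applied in the $L^2$ closure of $\mathcal V$, separates $\mathcal H$ strictly from the ray $[0,\infty)v$. We obtain $\ell$ with $(v,\ell)\geq0$ and $\max_{Z\in\mathcal H}(Z,\ell)<0$. A small perturbation and a normalization give in addition $\ell\in\mathcal V$, $(v,\ell)=1$ and $(h_2,\ell)\ne0$.

*Step 2. The alternative.* Suppose that there are counterexamples with $r\to0$. By Lemma 3.2, a subsequence of $(t,y/t)$ converges in $\mathbb R\times V$ to a point of $\mathcal Z(v)$. If this point lies in $\mathcal Z'$, then eventually $(y,\ell)<0$. Otherwise $y\to v$ in $V$, and Proposition 6.1 eventually gives (6.2). Both cases contradict the assumption. □

## 7 Proof of the main results

### 7.1 Proof of Theorems 2.1 and 2.2

Let $r$ be small enough for Propositions 6.1 and 6.3. Replacing $s$ by $-s$ if necessary, assume that $(h_2,\ell)>0$. Choose $s_0>0$ and then $\alpha_0,\eta>0$ so small that the rectangle $\mathcal Q=[0,\alpha_0]\times[-s_0,s_0]$ lies in $\{|\xi|\le r\}$ and

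$$(v_{(\beta,s_0)},\ell)\geq1+\eta,\qquad(v_{(\beta,-s_0)},\ell)\le1-\eta\qquad\text{for }0\le\beta\le\alpha_0. \tag{7.1}$$

Since $\mathbf u$ is polynomial and $\mathcal E$ is finite dimensional, the controls $u_\xi$ lie in a finite dimensional space $\mathcal U\subset C_c^\infty(\Omega)$. Set $y_d=\Lambda\ell$ with $\Lambda>0$, and write $J_0=J(0,0)$ and $c_0=J_0-\Lambda$. Then

$$J(u,y)=J_0-\Lambda(y,\ell)+\tfrac12\|y\|_2^2+\tfrac\lambda2\|u\|_2^2 . \tag{7.2}$$

*Step 1. The admissible pairs.* Let $K\subset\mathcal Q$ be compact and $\mathcal F=\{u_\xi\mid\xi\in K\}$. Define $U_{ad}$ as in Theorem 2.2; it is convex and weakly compact. Each of its elements has the form of the right side of (6.1), with $\rho$ carried by $K$ and $\|b\|_{H(\operatorname{curl})}\le\varepsilon$. If $K$ is empty, we take $t=0$.

Let $0\le\alpha\le\alpha_0$. By Proposition 6.3, every admissible pair falls under one of three cases.

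(a) $t\le\varepsilon/r$. Then $\|u\|_{H(\operatorname{curl})}\le C_0\varepsilon$. By the energy estimate, $(y,\ell)\le\frac12$ provided that $\varepsilon\le\varepsilon_0$. Here $C_0$ and $\varepsilon_0$ are independent of $K$ and $\Lambda$. Hence $J(u,y)\geq c_0+\Lambda/2$.

(b) $(y,\ell)<0$. Then $J(u,y)>J_0$. The pair is not optimal, since $(0,0)$ is admissible.

(c) $(u,y)=(u_\xi,v_\xi)$ with $\xi=(\alpha,s)\in K$. Conversely, all these pairs are admissible.

*Step 2. Proof of Theorem 2.1.* Take $K=\{(0,0)\}$ and $\varepsilon=0$. Case (a) reduces to the pair $(0,0)$. Case (c) occurs only for $\alpha=0$, where it gives $(f,v)$. By (7.2), $J(f,v)<J_0$ for large $\Lambda$. This proves i) and ii), and iii) follows from Proposition 6.1.

*Step 3. Proof of Theorem 2.2.* By (7.1) and (7.2), we can fix $\Lambda>2m_*$ so large that $J(u_\xi,v_\xi)\le c_0$ on the side $s=s_0$ of $\mathcal Q$, and $J(u_\xi,v_\xi)\geq c_0+m_*$ on the side $s=-s_0$. Given $m$, set
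$$K=\{\xi=(\beta,s)\in\mathcal Q\mid J(u_\xi,v_\xi)\geq c_0+m(\beta)\}.$$
This set is compact because $m$ is lower semicontinuous.

In cases (a) and (b), the cost is at least $c_0+\Lambda/2>c_0+m_*$. If $m(\alpha)<\infty$, the intermediate value theorem shows that the least cost in case (c) is exactly $c_0+m(\alpha)$. If $m(\alpha)=\infty$, case (c) does not occur, and every optimal pair falls under (a). □

### 7.2 Proof of Theorem 2.3

*Step 1. Parts i) and ii).* Boundedness follows from the energy estimate. Let $\alpha_n\to\alpha$, and let $(u_n,y_n)$ be admissible for $(P_{\alpha_n})$. A subsequence converges, weakly in $H(\operatorname{curl};\Omega)\times V$, to a pair admissible for $(P_\alpha)$. This follows from Lemma 3.2 if $\alpha=0$, and from the $H^3$ estimate and (3.3) if $\alpha>0$. Since $J$ is weakly lower semicontinuous, the minima are attained and i) holds.

Suppose that $(\hat u,\hat y)$ solves $(P_0)$ and that $\hat y$ is the only Navier–Stokes state of $\hat u$. By Lemma 3.2, the second grade states of $\hat u$ converge to $\hat y$. Hence $\limsup_{\alpha\to0}\min(P_\alpha)\le\min(P_0)$, and ii) follows from i).

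*Step 2. Part iii).* Write $m_\alpha(R)$ for the optimal value when $U_{ad}=RU$. Let $0<R'<R$, and let $(u,y)$ realize $m_0(R')$. Then $u$ is interior to $RU$. Approximate $y$ in $H^3$ by $y'\in V\cap C^\infty(\overline\Omega)$, and set
$$u'=u+\mathbf u(\alpha,y')-\mathbf u(0,y).$$
The pair $(u',y')$ solves (1.1). Choosing first $y'$ and then $\alpha$ small, we make $u'-u$ arbitrarily small in $H^1$. Together with i), this gives
$$m_0(R)\le\liminf_{\alpha\to0}m_\alpha(R)\le\limsup_{\alpha\to0}m_\alpha(R)\le m_0(R').$$
So (1.3) holds at every continuity point of the nonincreasing function $m_0$, that is, outside a countable set.

Take the union of these sets over a countable dense family of data $(y_d,\lambda)$. For fixed $R$, the value $m_\alpha(R)$ is locally Lipschitz in $(y_d,\lambda)\in L^2\times[0,\infty)$, uniformly in $\alpha$. Outside that union, (1.3) therefore holds for all data. □

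## References

[1] N. Arada, *Optimal control of steady second grade fluids with Dirichlet boundary conditions*, arXiv:1511.00432 (2015).

[2] N. Arada, F. Cipriano, *Optimal control of steady second grade fluids with a Navier-slip boundary condition*, arXiv:1511.00681 (2015).

[3] G. Arioli, F. Gazzola, H. Koch, *Uniqueness and bifurcation branches for planar steady Navier–Stokes equations under Navier boundary conditions*, J. Math. Fluid Mech. 23 (2021), article 49.

[4] D. Cioranescu, E. H. Ouazar, *Existence and uniqueness for fluids of second grade*, in Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar, Pitman (1984), pp. 178–197.

[5] C. De Lellis, L. Székelyhidi Jr., *The Euler equations as a differential inclusion*, Ann. of Math. 170 (2009), pp. 1417–1436.

[6] C. Foias, R. Temam, *Structure of the set of stationary solutions of the Navier–Stokes equations*, Comm. Pure Appl. Math. 30 (1977), pp. 149–164.

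[7] V. Girault, L. R. Scott, *Analysis of a two-dimensional grade-two fluid model with a tangential boundary condition*, J. Math. Pures Appl. 78 (1999), pp. 981–1011.

[8] M. Golubitsky, D. G. Schaeffer, *Singularities and Groups in Bifurcation Theory*, Vol. I, Springer (1985).

[9] J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954), pp. 383–396.

[10] R. A. Plumb, *The interaction of two internal waves with the mean flow: implications for the theory of the quasi-biennial oscillation*, J. Atmos. Sci. 34 (1977), pp. 1847–1858.

[11] S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math. 87 (1965), pp. 861–866.

[12] R. Temam, *Navier–Stokes Equations. Theory and Numerical Analysis*, North-Holland (1977).

[13] V. I. Yudovich, *An example of loss of stability and generation of a secondary flow in a closed vessel*, Math. USSR-Sb. 3 (1967), pp. 519–533.
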